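\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}_0}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pz}{\mathbb{P}_0}
\newcommand{\FF}{\boldsymbol{F}}
\newcommand{\bF}{\overline{\boldsymbol{F}}}
\newcommand{\brho}{\overline{\rho}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dive}{div}

\begin{document}
\title{Uniform asymptotic expansions of Laplace integrals\\
for quantum state tomography with arbitrary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
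\maketitle

\begin{abstract}
The Bayesian mean and variance of a quantum observable are ratios of Laplace
integrals over the $d\times d$ density matrices. Six and Rouchon obtained their
leading terms for fixed, informationally complete data satisfying strict
complementarity. We remove these hypotheses. We give expansions to all orders,
around a truncated Gaussian law, whose relative remainder at order $J$ is at most
$C_J(d^4/N)^{J/2}$. Here $N$ is the smallest count, and $C_J$ depends neither on
the data, nor on the observable, nor on $d$. The threshold $N\gg d^4$ is sharp for
these expansions. We also give a closed-form error bar with a computable bound on
its accuracy. For arbitrary fixed data, the variance is equivalent to
$vN^{-\gamma}$ with $v>0$ and $\gamma$ rational, and logarithms can occur only in
later terms. The estimates of Six and Rouchon hold exactly when the maximum
likelihood state is unique and strictly complementary.
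\end{abstract}

\section{Introduction}

In quantum state tomography, one estimates an element $\rho$ of the set $\DD$ of
$d\times d$ density matrices from a finite record of measurement outcomes. An
outcome $\mu$, observed $n_\mu>0$ times, is described by a non-zero matrix
$Y_\mu\succeq0$, and the log-likelihood is
\begin{equation}\label{eq:f}
 f(\rho)=\sum_\mu n_\mu\log\Tr(\rho Y_\mu).
\end{equation}
For a smooth prior density $\Pz>0$, the Bayesian mean and variance of an
observable $A$ are
\[
 I_A=\frac{\int_\DD \Tr(A\rho)\,e^{f(\rho)}\Pz(\rho)\dd\rho}
          {\int_\DD e^{f(\rho)}\Pz(\rho)\dd\rho},\qquad
 V_A=\frac{\int_\DD (\Tr(A\rho)-I_A)^2\,e^{f(\rho)}\Pz(\rho)\dd\rho}
          {\int_\DD e^{f(\rho)}\Pz(\rho)\dd\rho},
\]
where $\mathrm d\rho$ is the Euclidean volume. For large counts these are Laplace
integrals. The classical formulas often fail, because a maximum likelihood state
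$\brho$ may have low rank and thus lie at a singular point of the boundary of
$\DD$.

Six and Rouchon \cite[Theorem 3]{SR} considered $n_\mu=N\to\infty$, with $d$ and
the $Y_\mu$ fixed. They proved
\begin{equation}\label{eq:SR}
 I_A=\Tr(A\brho)+O(1/N),\qquad
 V_A=\Tr\big(A_\parallel\,\bF^{-1}(A_\parallel)\big)/N+O(1/N^2),
\end{equation}
which justifies the error bars used in \cite{PRA}. Here $A_\parallel$ is the
projection of $A$ on the tangent space at $\brho$ to the states of the same rank,
and $\bF$ is the Fisher information corrected by a curvature term
(see~\eqref{eq:Fbar}). They assume that the $Y_\mu$ span the Hermitian matrices.
They also assume strict complementarity: the ranks of $\brho$ and of the Lagrange
multiplier of the constraint $\rho\succeq0$ add up to $d$. The first hypothesis
excludes incomplete measurements. The second fails whenever every outcome of the
measurement is observed and a rank-deficient state reproduces the frequencies,
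since the multiplier is then zero. Moreover, the remainders in \eqref{eq:SR}
depend on the data and on $d$ in an unspecified way.

Several other results apply to maxima on a boundary. Resolution of singularities
shows that Laplace integrals over semianalytic sets have expansions in powers of
$N$ and $\log N$ \cite{Watanabe,Lin}, but the leading term must then be determined
case by case. Bochkina and Green \cite{BG} obtain posterior limits with truncated
Gaussian and Gamma components on an orthant. Brunel \cite{Brunel} proves
convergence in total variation for log-concave posteriors with a non-degenerate
Hessian. His domain is any convex set if the gradient vanishes at the maximum, and
is defined by finitely many smooth constraints otherwise. Ievlev \cite{Ievlev}
treats stratified sets of extrema, with a rank-deficient semidefinite example,
when the scaling and the limit model are supplied as hypotheses. Expansions with
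explicit dependence on the dimension are known for a non-degenerate interior
maximum \cite{Kat,KK}. We know of no expansion of $I_A$ and $V_A$ that is uniform
over all ranks and all degeneracies of the Hessian.

This paper has two aims. The first is a result for one given record, with no
assumption on the $Y_\mu$ or on the position of the maximum. In
section~\ref{sec:Laplace} we expand Laplace integrals over any convex body, with
constants independent of the body and of its dimension
(theorem~\ref{thm:Laplace}). In section~\ref{sec:tomo} this gives $I_A$ and $V_A$
to all orders. We also obtain a closed-form error bar, together with a computable
bound on its accuracy (theorem~\ref{thm:main}, our main result).

The second aim is to settle the limit studied in \cite{SR} for all data.
Theorem~\ref{thm:fixed} identifies the leading terms and the form of the complete
expansions. Theorem~\ref{thm:explicit} makes the leading terms explicit under a
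second-order condition, which covers all informationally complete data. It
contains \eqref{eq:SR}, and corollary~\ref{cor:iff} says exactly when these
estimates hold.

We expand around the hedged maximum likelihood state of Blume-Kohout \cite{BK},
with hedging exponent $d$. The metric attached to it comes from interior-point
methods \cite{NN}, where Puiseux series are also used to study the central path
\cite{BM}. As in \cite{Kat}, remainders are controlled by Gaussian concentration.
The closed form comes from an integration by parts in the manner of Stein
\cite{Stein}.

\section{Uniform expansion of Laplace's integral}\label{sec:Laplace}

In this section $\DD\subset\mathbb R^n$ is any compact convex set with non-empty
interior and $0\in\DD$. We start with two standard consequences of convexity. The
second is a variant of a bound of \cite{KLS}.

\begin{lem}\label{lem:convex}
Let $\Phi:\DD\to[0,\infty]$ be convex, and finite in the interior of $\DD$ and at
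$p_0\in\DD$. Under the probability proportional to $e^{-\Phi}\mathrm dp$, for
every affine function $a$,
\[
 \EE\, e^{\Phi/2}\le 2^ne^{\Phi(p_0)/2},\qquad
 |a(p_0)-\EE a|\le\big(n+1+\Phi(p_0)\big)\sqrt{\Var a}.
\]
\end{lem}

\begin{proof}
For $0\le t<1$, the map $p\mapsto p_t=(1-t)p+tp_0$ sends $\DD$ into itself. By
convexity of $\Phi$, for $\phi\ge0$,
\[
 \EE\phi\ge(1-t)^n\,\EE\big[\phi(p_t)\,e^{t(\Phi(p)-\Phi(p_0))}\big].
\]
The choice $\phi=1$, $t=1/2$ gives the first bound. For the second we may assume
$\EE a=0$, $\EE a^2=1$ and $a(p_0)\ge0$. With $\phi=(a+1)^2$ and $\Phi\ge0$ we get
\[
 2\ge(1-t)^ne^{-t\Phi(p_0)}\big((1-t)^2+(1+ta(p_0))^2\big).
\]
Equality holds at $t=0$, and differentiating there gives the result.
\end{proof}

Let $y_\mu$ be finitely many linear forms with $y_\mu\ge-1$ on $\DD$, let
$n_\mu>0$, and let $\ell$ be affine and non-negative on $\DD$. With
$\omega(y)=y-\log(1+y)$, set
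\begin{equation}\label{eq:U}
 \|p\|_H^2=\sum_\mu n_\mu y_\mu(p)^2,\qquad
 U=\ell+\sum_\mu n_\mu\omega(y_\mu),\qquad U_0=\ell+\tfrac12\|p\|_H^2 .
\end{equation}
The seminorm $\|\cdot\|_H$ may be degenerate. For a measurable $g$ with
$1\le g\le\Theta$, consider the probabilities on $\DD$
\[
 \pi\propto g\,e^{-U}\mathrm dp,\qquad \nu\propto g\,e^{-U_0}\mathrm dp .
\]
Let $\eps\ge0$ be the least number such that $|y_\mu(p)|\le\eps\|p\|_H$ for all
$p$ and $\mu$. Thus
\begin{equation}\label{eq:eps}
 \eps\le(\min\nolimits_\mu n_\mu)^{-1/2}.
\end{equation}
Our small parameter is $\delta=\Delta\eps$, where $\Delta=n+1+\ell(0)$.

For $j\ge1$ let $U_j=\sum_\mu n_\mu(-y_\mu)^{j+2}/(j+2)$, so that
$U=\sum_{j\ge0}U_j$ wherever all $|y_\mu|<1$. Define polynomials $h_j$ by the
identity of formal series in $t$
\[
 \sum_{j\ge0}t^jh_j=
 \frac{\exp(-\sum_{j\ge1}t^jU_j)}{\EE_\nu\exp(-\sum_{j\ge1}t^jU_j)},
\]
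the expectation being taken coefficient by coefficient. Thus $h_0=1$ and
$h_1=\EE_\nu U_1-U_1$.

\begin{thm}\label{thm:Laplace}
There is $\delta_0>0$, depending only on $\Theta$, with the following property.
Assume $\delta\le\delta_0$, and let $a$ be affine with $\EE_\nu a^2=1$. Then, for
all integers $J,k\ge1$,
\[
 \Big|\EE_\pi a^k-\sum_{j<J}\EE_\nu(a^kh_j)\Big|\le C\delta^J,\qquad
 |\EE_\nu(a^kh_J)|\le C\delta^J,
\]
where $C$ depends only on $J$, $k$ and $\Theta$.
\end{thm}

\begin{proof}
We may assume $\eps>0$. Constants $C$ depend only on $\Theta$ and on the integer
indices involved, and $\|\cdot\|_k$ is an $L^k$ norm. We use two known facts.
\begin{itemize}
\item[(B)] Under a log-concave probability, $\|a\|_k\le C\|a\|_1$ for affine $a$
 (Borell's lemma, see \cite[section 2.4]{BGVV}).
\item[(G)] Under a probability on a Euclidean space whose density is
 $e^{-|x|^2/2}$ times a log-concave function, a function $\phi$ that is smooth
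 on the support satisfies $\|\phi-\EE\phi\|_k\le C\|\,|\nabla\phi|\,\|_k$. If
 $|\nabla\phi|\le2$, then also $\|e^{|\phi-\EE\phi|}\|_k\le C$.
\end{itemize}
Fact (G) holds for the standard Gaussian law \cite{Pisier}, and the other laws are
$1$-Lipschitz images of it \cite{Caffarelli}. Multiplying a density by $g$ changes
$L^k$ norms by bounded factors, and moves $\EE\phi$ by at most
$\Theta\|\phi-\EE\phi\|_1$. Both facts therefore persist under this change.

Put $x=(\sqrt{n_\mu}\,y_\mu(p))_\mu$, so that $|x|=\|p\|_H$. Let
$\Omega=\{|x|^2\le1/\eps\}$, and let $\pi'$, $\nu'$ be $\pi$, $\nu$ conditioned on
$\Omega$. For $g=1$, Pr\'ekopa's theorem shows that the laws of $x$ under $\nu$
and $\nu'$ have the form required in (G), on the range of $p\mapsto x$. Hence (G)
applies to functions of $x$ under $\nu$ and $\nu'$, and (B) applies under $\pi$
and $\nu$.

We first bound the tails. Lemma~\ref{lem:convex} with $p_0=0$ gives
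$\EE_\pi e^{U/2}\le Ce^\Delta$ and $\EE_\nu e^{U_0/2}\le Ce^\Delta$. Consequently
\begin{equation}\label{eq:moments}
 \|U\|_{L^k(\pi)}\le C\Delta,\qquad \|U_0\|_{L^k(\nu)}\le C\Delta,\qquad
 \|\,|x|\,\|_{L^k(\nu)}\le C\sqrt\Delta .
\end{equation}
From $\omega'(y)=y/(1+y)$ we get
\begin{equation}\label{eq:omega}
 y^2\le2\max(1,1+y)\,\omega(y).
\end{equation}
So $U$ and $U_0$ are at least $|x|^2/(2+2\eps|x|)$. Take $\delta_0\le1/12$. Outside
$\Omega$ both functions exceed $1/(3\eps)=\Delta/(3\delta)$, whence
\begin{equation}\label{eq:tail}
 \pi(\Omega^c)+\nu(\Omega^c)\le Ce^{\Delta-\Delta/(6\delta)}\le Ce^{-1/(12\delta)}.
\end{equation}
We decrease $\delta_0$ so that this is at most $1/2$.

Next, $\partial U_j/\partial x_\mu=\pm x_\mu y_\mu^j$, so
$|\nabla U_j|\le\eps^j|x|^{j+1}$. By (G) and \eqref{eq:moments}, the centred
functions $\overline U_j=U_j-\EE_\nu U_j$ satisfy
\[
 \|\overline U_j\|_{L^k(\nu)}\le C\eps^j\Delta^{(j+1)/2}\le C\delta^j\qquad(j\ge1).
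\]
Write $\exp(-\sum_{j\ge1}t^j\overline U_j)=\sum_jt^jb_j$. Then
\begin{equation}\label{eq:formal}
 \Big(\sum_jt^jh_j\Big)\Big(\sum_jt^j\EE_\nu b_j\Big)=\sum_jt^jb_j .
\end{equation}
By H\"older's inequality, the $L^k(\nu)$ norms of $b_j$ and $h_j$ are at most
$C\delta^j$. With (B), this proves the second assertion.

On $\Omega$ we have $\eps|x|\le1/2$. So $W=\sum_{j\ge J}U_j$ converges there and
$|\nabla W|\le2\eps^J|x|^{J+1}$. By (G), $\overline W=W-\EE_{\nu'}W$ has
$L^k(\nu')$ norm at most $C\delta^J$. The function
\[
 \Gamma=\overline U_1+\dots+\overline U_{J-1}+\overline W
\]
differs from $U-U_0$ by a constant on $\Omega$, so $|\nabla\Gamma|\le2\eps|x|^2\le2$.
Since $\|\Gamma\|_{L^k(\nu')}\le C\delta$, fact (G) gives
$\|e^{|\Gamma|}\|_{L^k(\nu')}\le C$. Now
\[
 \Big|e^{-\Gamma}-\sum_{i<J}(-\Gamma)^i/i!\Big|\le|\Gamma|^Je^{|\Gamma|}.
\]
This Taylor sum differs from $\sum_{j<J}b_j$ by finitely many products of the
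$\overline U_j$ and $\overline W$. Each product has total index at least $J$, if
$\overline W$ is given index $J$. H\"older's inequality and \eqref{eq:tail} yield
\[
 \Big\|\mathbf 1_\Omega e^{-\Gamma}-\sum_{j<J}b_j\Big\|_{L^2(\nu)}\le C\delta^J.
\]
By Jensen's inequality, $\EE_\nu(\mathbf 1_\Omega e^{-\Gamma})\ge1/C$. Dividing by
this number and using \eqref{eq:formal}, we obtain
\[
 \Big\|\frac{\mathrm d\pi'}{\mathrm d\nu}-\sum_{j<J}h_j\Big\|_{L^2(\nu)}\le C\delta^J .
\]
By the Cauchy--Schwarz inequality and (B), the first assertion holds with $\pi'$
in place of $\pi$.

Finally, (B) gives
$\EE_\pi a^2\le\EE_{\pi'}a^2+C\pi(\Omega^c)^{1/2}\,\EE_\pi a^2$. For $\delta_0$
small, this implies $\EE_\pi a^2\le C$. All moments of $a$ under $\pi$ are then
bounded, so $|\EE_\pi a^k-\EE_{\pi'}a^k|\le C\pi(\Omega^c)^{1/2}\le C\delta^J$.
\end{proof}

Taking $k=1,2$ gives the mean and the variance.

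\begin{cor}\label{cor:meanvar}
Assume in addition $\EE_\nu a=0$. Set $\alpha_j=\EE_\nu(ah_j)$ and
$\beta_j=\EE_\nu(a^2h_j)-\sum_{0<i<j}\alpha_i\alpha_{j-i}$. Then
$\alpha_j,\beta_j=O(\delta^j)$ and
\[
 \EE_\pi a=\sum_{0<j<J}\alpha_j+O(\delta^J),\qquad
 \Var_\pi a=1+\sum_{0<j<J}\beta_j+O(\delta^J),
\]
with constants depending only on the order and on $\Theta$.
\end{cor}

\section{Application to quantum state tomography with arbitrary data}\label{sec:tomo}

We return to density matrices, with $d\ge2$. We write $|\cdot|$ for the Frobenius
norm and $\HH$ for the space of traceless Hermitian matrices, of dimension
$n=d^2-1$. The prior $\Pz$ is positive and $C^\infty$ near $\DD$, and
$L=\max_\DD|\nabla\log\Pz|$. Since $\DD$ has diameter $\sqrt2$, we may take
$\Theta=e^{\sqrt2L}$. The traceless part $A_0$ of the observable $A$ is assumed
non-zero.

Let $\hrho\succ0$ be the unique maximizer on $\DD$ of $f(\rho)+d\log\det\rho$. With
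$p=\rho-\hrho\in\HH$, we use \eqref{eq:U} with
\[
 y_\mu(p)=\frac{\Tr(pY_\mu)}{\Tr(\hrho Y_\mu)},\qquad
 \ell=d\Tr(\hrho^{-1}\rho),\qquad g\propto\Pz .
\]
Thus $\Delta=2d^2$ and $\delta=2d^2\eps$. Define a positive operator $\FF$ on
$\HH$, and an error bar $\sigma_A>0$, by
\[
 \|p\|_{\FF}^2=\Tr\big(p\,\FF(p)\big)=\|p\|_H^2+d\Tr(\hrho^{-1}p\,\hrho^{-1}p),
 \qquad \sigma_A^2=\Tr\big(A_0\,\FF^{-1}(A_0)\big).
\]

\begin{lem}\label{lem:hedged}
The state $\hrho$ is characterized by
\begin{equation}\label{eq:hedged}
 \sum_\mu\frac{n_\mu Y_\mu}{\Tr(\hrho Y_\mu)}+d\hrho^{-1}
 =\Big(\sum_\mu n_\mu+d^2\Big)I.
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $f(\rho)=f(\hrho)+d^2-U(p)$, so that $\pi$ is the posterior law;
\item[(b)] on $\DD$, $\|p\|_{\FF}^2\le\Phi^2/d+2\Phi+d^2$, both for $\Phi=U$ and for
 $\Phi=U_0$;
\item[(c)] if $\|p\|_{\FF}\le\sqrt d/2$, then $\hrho+p\in\DD$ and $U(p)\le2d^2$.
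\end{itemize}
\end{lem}

\begin{proof}
Stationarity says that the left side of \eqref{eq:hedged} is a multiple of $I$,
and the trace against $\hrho$ gives the multiple. Hence
$\sum_\mu n_\mu y_\mu=d^2-\ell$, which gives (a).

Let $X=\hrho^{-1/2}\rho\,\hrho^{-1/2}$. Then $\ell=d\Tr X$ and
$\|p\|_{\FF}^2=\|p\|_H^2+d|X-I|^2$. Since $Y_\mu\succeq0$, the number $1+y_\mu$ lies
between the extreme eigenvalues of $X$. If $X\succeq0$, then
$d|X-I|^2\le\ell^2/d+d^2$, and \eqref{eq:omega} gives
$\|p\|_H^2\le2(\Phi-\ell)(1+\ell/d)$. Adding these bounds proves (b). In (c) we have
$|X-I|\le1/2$. Hence $X\succ0$, $|y_\mu|\le1/2$ and $\omega(y_\mu)\le y_\mu^2$, so
$U\le3d^2/2+d/4$.
\end{proof}

One more quantity will measure the accuracy of $\sigma_A$. Let
$Z_A=\FF^{-1}(A_0)/\sigma_A$, and let $M$ be the Hermitian solution of
$M\hrho+\hrho M=Z_A$. Set $K(p)=Mp+pM-2\Tr(Mp)\hrho$ and
\[
 \kappa_A=\|M\|_{\rm op}+\max_{\|p\|_{\FF}\le1}\|K(p)\|_H
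 +\max_{\|p\|_{\FF}\le1}\frac{|\Tr(AK(p))|}{\sigma_A}.
\]
Once $\hrho$ is known, $\eps$, $\sigma_A$ and $\kappa_A$ are obtained by linear
algebra.

\begin{thm}\label{thm:main}
Consider any dimension $d\ge2$, any data $(Y_\mu,n_\mu)$ and any observable $A$ as
above. The constants below depend only on $L$ and on the order of the expansion.
\begin{itemize}
\item[(i)] Without any further condition,
\[
 \frac{\sigma_A^2}{Cd^3}\le V_A\le V_A+\big(I_A-\Tr(A\hrho)\big)^2\le Cd^3\sigma_A^2 .
\]
\item[(ii)] Let $I_A^0$, $V_A^0$ be the mean and variance of $\Tr(A\rho)$ under
$\nu$. If $\delta=2d^2\eps\le\delta_0$, then for every $J\ge1$,
\[
 I_A=I_A^0+\sqrt{V_A^0}\,\Big(\sum_{0<j<J}\alpha_j+O(\delta^J)\Big),\qquad
 V_A=V_A^0\Big(1+\sum_{0<j<J}\beta_j+O(\delta^J)\Big),
\]
where $\alpha_j,\beta_j=O(\delta^j)$ are those of corollary~\ref{cor:meanvar} for
$a=(\Tr(A\rho)-I^0_A)/\sqrt{V_A^0}$.
\item[(iii)] If moreover $d^{5/2}\kappa_A\le1$, then
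\[
 \frac{|I_A-\Tr(A\hrho)|}{\sigma_A}+\Big|\frac{V_A}{\sigma_A^2}-1\Big|
 \le C\big(d^2\eps+d^{5/2}\kappa_A\big).
\]
\end{itemize}
\end{thm}

If all counts are at least $N$, then $\delta\le2\sqrt{d^4/N}$ by \eqref{eq:eps}. The
number $\eps$ can also be small when there are many distinct outcomes, each seen
once. The theorem is deterministic, so it applies to counts sampled from any
state, with adaptive measurements or not.

\begin{proof}
By lemma~\ref{lem:hedged}(b) and \eqref{eq:moments}, which needs no condition on
$\delta$,
\begin{equation}\label{eq:Fmom}
 \big\|\,\|p\|_{\FF}\big\|_{L^4(\pi)}+\big\|\,\|p\|_{\FF}\big\|_{L^4(\nu)}\le Cd^{3/2}.
\end{equation}
As $|\Tr(Ap)|\le\sigma_A\|p\|_{\FF}$, the upper bound in (i) follows. For the lower
bound, note that $\|Z_A\|_{\FF}=1$ and $\Tr(AZ_A)=\sigma_A$. Apply
lemma~\ref{lem:convex} with $\Phi=U$ at the two points $p_0=\pm\sqrt d\,Z_A/2$. By
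lemma~\ref{lem:hedged}(c), this gives $\sqrt d\,\sigma_A\le6d^2\sqrt{V_A}$ for the
flat prior. A general prior changes a variance by a factor at most $\Theta$.

Part (ii) is corollary~\ref{cor:meanvar}.

For (iii), consider the flow $\rho\mapsto e^{tM}\rho e^{tM}/\Tr(e^{tM}\rho e^{tM})$,
which preserves $\DD$. Since $2\Tr(M\hrho)=\Tr Z_A=0$, its generator is
\[
 \xi=M\rho+\rho M-\chi\rho=Z_A+K(p)-\chi p,\qquad \chi=2\Tr(M\rho)=2\Tr(Mp).
\]
The invariance of $\DD$ gives $\int_\DD\dive(\phi\,\xi)\dd\rho=0$ for smooth $\phi$.

The map $K$ sends all Hermitian matrices into $\HH$. Its trace on $\HH$ is therefore
its trace on the whole space, namely $2d\Tr M$. Also $\dive(\chi p)=(n+1)\chi$.
Write $\partial_\xi$ for the derivative along $\xi$. Using
$\hrho^{-1}M+M\hrho^{-1}=\hrho^{-1}Z_A\hrho^{-1}$, we find
\begin{align*}
 \dive\xi&=2d\Tr M-d^2\chi,\\
 \partial_\xi\ell&=2d\Tr M+d\Tr(\hrho^{-1}Z_A\hrho^{-1}p)-\chi\ell,\\
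 \partial_\xi\tfrac12\|p\|_H^2&=\langle p,Z_A\rangle_H+\langle p,K(p)\rangle_H-\chi\|p\|_H^2 .
\end{align*}
The terms $2d\Tr M$ cancel in $\partial_\xi U_0-\dive\xi$; this is the reason for
the hedging exponent $d$. With $b=\langle p,Z_A\rangle_{\FF}=\Tr(Ap)/\sigma_A$ we get
$\partial_\xi(U_0-\log\Pz)-\dive\xi=b+r$, where
\[
 r=\langle p,K(p)\rangle_H-\chi\big(\|p\|_H^2+\ell-d^2\big)-\partial_\xi\log\Pz .
\]
The choices $\phi=\Pz e^{-U_0}$ and $\phi=b\,\Pz e^{-U_0}$ give
\[
 \EE_\nu b=-\EE_\nu r,\qquad \EE_\nu b^2=\EE_\nu\partial_\xi b-\EE_\nu(br).
\]
On $\DD$ we have $|\chi|\le2\kappa_A$ and $|\xi|\le4\kappa_A$. Hence
\begin{align*}
 |r|&\le\kappa_A\big(\|p\|_H\|p\|_{\FF}+4U_0+2d^2+4L\big),\\
 |\partial_\xi b-1|&=\big|\Tr(AK(p))/\sigma_A-\chi b\big|\le3\kappa_A\|p\|_{\FF}.
\end{align*}
By \eqref{eq:moments} and \eqref{eq:Fmom}, both have $L^2(\nu)$ norm at most
$Cd^{5/2}\kappa_A$. Thus $|\EE_\nu b|\le Cd^{5/2}\kappa_A$ and
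$|\EE_\nu b^2-1|\le Cd^{5/2}\kappa_A\big(1+\sqrt{\EE_\nu b^2}\big)$. The last inequality
forces $\EE_\nu b^2\le C$. This proves (iii) for $I_A^0$ and $V_A^0$, and (ii) with
$J=1$ transfers it to $I_A$ and $V_A$.
\end{proof}

\begin{prop}\label{prop:sharp}
Already for the flat prior, neither factor $d^3$ in (i) can be replaced by
$o(d^3)$. For $J=1$, the remainder $O(d^2\eps)$ in (ii) cannot be replaced by
$o(d^2)\,\eps$.
\end{prop}

\begin{proof}
Let $\mathcal V\ni I$ be a space of Hermitian matrices, and $(B_i)$ an orthonormal
basis of $\mathcal V^\perp$. Outcomes $I\pm B_i$ with a common count $N'$ contribute
$N'\sum_i\log(1-\Tr(B_i\rho)^2)$ to $f$. As $N'\to\infty$, they restrict the flat
measure to $\DD\cap\mathcal V$. We take this limit first, for each $d$.

For (i), we use no other data, so $\hrho=I/d$. Let $d=2k+2$, and let $\mathcal V$
consist of the matrices $\diag(X,yI_k,z+w,z-w)$. Here $X$ is Hermitian of size $k$,
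$y$ and $w$ are real, and $z$ is a linear function of $(X,y)$. Take
$A=\diag(0,0,1,-1)\in\mathcal V$. Then $\sigma_A^2=2/d^3$. Given $(X,y)$, the variable
$w$ is uniform on $[-z,z]$, so $V_A=\frac43\EE z^2$.
\begin{itemize}
\item If $z=y$, the density of $y\ge0$ is proportional to $y(1-(k+2)y)_+^{k^2-1}$.
 So $V_A$ is of order $d^{-6}$.
\item If $z=y+(\Tr X-ky)/2$, the trace condition gives $z=1/4-(k-1)y/2$. The density
 of $y\ge0$ is proportional to $z_+(1-2y)_+^{k^2-1}$. So $V_A\to1/12$ as $k\to\infty$.
\end{itemize}

For (ii), let $A$ be a projector of rank $d/2$, and $\mathcal V$ the Hermitian
matrices commuting with it. Add the outcomes $I+2A$ and $I-A$, with counts $N$ and
$2N$. Put $\eta=(6N)^{-1/2}$, $x=\Tr(A\rho)/\eta$ and $m=d^2/4-1$. The posterior
density of $x$ is proportional to $x^m(1-\eta x)^me^{\varphi(x)}$, where
\[
 \varphi(x)=N\log(1+2\eta x)+2N\log(1-\eta x)=-x^2/2+\eta x^3/3+O(\eta^2x^4).
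\]
The state $\hrho$ is a combination of $A$ and $I-A$, whose coordinate $\widehat x$
maximizes $\varphi+\frac{d^2}2\log(x(1-\eta x))$. Let $d\to\infty$ with
$m\eta\to\theta>0$. Then $\widehat x\sim\sqrt{2m}$, $\eps\sim2\eta$ and
$d^2\eps\to8\theta$.

In the variable $s=x-\sqrt m$, the logarithmic derivative of the posterior density
tends to $-2s$, locally uniformly. Under $\nu$, $\varphi'$ is replaced by its tangent
at $\widehat x$. This lowers the derivative by
$(1+o(1))\eta(x-\widehat x)^2\to c\theta$, where $c=(\sqrt2-1)^2$. By log-concavity,
the two laws of $s$ converge with their moments to Gaussian laws of variance $1/2$
and means $0$ and $-c\theta/2$. Hence $(I_A-I_A^0)/\sqrt{V_A^0}\to c\theta/\sqrt2$,
for every $\theta>0$.
\end{proof}

From now on $n_\mu=Nc_\mu$ and $N\to\infty$, with $d$, $Y_\mu$ and $c_\mu>0$ fixed.
Constants may depend on these data. The case $c_\mu=1$ is the setting of \cite{SR}.
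Let $\brho$ be any maximizer of $f$ on $\DD$. For $u\in\HH$ define
\[
 G=\FF^{-1/2},\quad Tu=\sqrt d\,\hrho^{-1/2}(Gu)\hrho^{-1/2},\quad
 e=GA_0/\sigma_A,\quad \overline u=G^{-1}(\brho-\hrho).
\]
The map $T$ is a contraction, and $|e|=1$. In the coordinates $p=Gu$, the law $\nu$
has density proportional to
\begin{equation}\label{eq:model}
 \Pz(\hrho+Gu)\,\exp\Big(-\sqrt d\,\Tr(Tu)-\tfrac12\big(|u|^2-|Tu|^2\big)\Big)\,
 \mathbf 1\big\{\sqrt d\,I+Tu\succeq0\big\}.
\end{equation}

\begin{thm}\label{thm:fixed}
For arbitrary data, $\hrho$, $G$, $T$, $e$ and $\overline u$ converge as $N\to\infty$.
Their limits define through \eqref{eq:model} a probability $\nu_\infty$. Moreover
$\sigma_A\sim s_AN^{-\gamma/2}$, with $s_A>0$ and $\gamma\in[0,2]$ rational. For some
integer $q$ and polynomials $P_j$, $\widetilde P_j$, we have the asymptotic expansions
\begin{align*}
 I_A&\sim\Tr(A\brho)+N^{-\gamma/2}\Big(i_A+\sum_{j\ge1}N^{-j/q}P_j(\log N)\Big),\\
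 V_A&\sim N^{-\gamma}\Big(v_A+\sum_{j\ge1}N^{-j/q}\widetilde P_j(\log N)\Big).
\end{align*}
Here $i_A$ and $v_A>0$ are the mean and the variance of
$s_A\Tr\big(e_\infty(u-\overline u_\infty)\big)$ under $\nu_\infty$. Finally,
$\gamma>0$ if and only if $\Tr(A\rho)$ is constant on the set of maximizers of $f$.
\end{thm}

\begin{proof}
By lemma~\ref{lem:hedged}(a), $0\le U(\brho-\hrho)\le d^2$ and
\begin{equation}\label{eq:gap}
 0\le f(\brho)-f(\hrho)\le d^2 .
\end{equation}
So $\overline u$ is bounded, by lemma~\ref{lem:hedged}(b), and the numbers
$\Tr(\hrho Y_\mu)$ stay away from $0$. By \eqref{eq:hedged},
$I\preceq\hrho^{-1}\preceq CN\,I$. Hence $d|p|^2\le\|p\|_{\FF}^2\le CN^2|p|^2$.

Thus $\hrho$, $G$, $T$, $e$, $\overline u$ and $\sigma_A$ are bounded. By
\eqref{eq:hedged} they are semialgebraic functions of $N$. For large $N$, such
functions are convergent power series in $N^{-1/q}$, for some integer $q\ge2$
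(Puiseux's theorem, see \cite{BCR}). This gives the limits, with errors
$O(N^{-1/q})$, and $\sigma_A=s_AN^{-\gamma/2}(1+O(N^{-1/q}))$ with $0\le\gamma\le2$.

We now compare \eqref{eq:model} with its limit. Put $X=I+Tu/\sqrt d$. The identity
$\hrho+Gu=\hrho^{1/2}X\hrho^{1/2}$ passes to the limit, so $\Pz$ is always evaluated
in $\DD$. The proof of lemma~\ref{lem:hedged}(b) for
$U_0=d\Tr X+\frac12(|u|^2-|Tu|^2)$ is valid for any contraction $T$. Hence both
densities are at most $Ce^{-|u|/C}$. On the intersection of their supports, they
differ by at most $CN^{-1/q}(1+|u|)^2e^{-|u|/C}$.

In a unit direction $v$, the support ends at the radius
$\sqrt d/\lambda_{\max}(-Tv)_+$. The minimum of this radius and $r$ is an
$r^2$-Lipschitz function of $T$. So the symmetric difference of the supports has
volume at most $Cr^{n+1}N^{-1/q}$ in the ball of radius $r$. Summing over shells, we
see that every moment of $u$ under $\nu$ converges to that under $\nu_\infty$, with
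error $O(N^{-1/q})$.

Now $\Tr(A(\rho-\brho))=\sigma_A\Tr(e(u-\overline u))$ and $\delta=O(N^{-1/2})$.
Theorem~\ref{thm:main}(ii) with $J=1$ gives
\begin{equation}\label{eq:leading}
 I_A=\Tr(A\brho)+N^{-\gamma/2}\big(i_A+O(N^{-1/q})\big),\qquad
 V_A=N^{-\gamma}\big(v_A+O(N^{-1/q})\big).
\end{equation}
We have $v_A>0$ because $\nu_\infty$ has a density and $|e_\infty|=1$. If $\gamma>0$,
then $\Tr(A\brho)=\lim I_A$ for every maximizer $\brho$. Conversely, the posterior
concentrates on the maximizers, so $V_A\to0$ if $\Tr(A\rho)$ is constant on them.

For the later terms we use the following consequence of resolution of singularities
\cite{Lin}. Let $\Omega\subset\mathbb R^n$ be compact and semialgebraic. Let $\varphi$
be analytic, and $\psi$ smooth and positive, near $\Omega$. Then
$\int_\Omega\psi\,e^{N(\varphi-\max\varphi)}$ has an asymptotic expansion in the
functions $N^{-j/q}(\log N)^k$, $j\ge0$, $0\le k<n$, for some integer $q$.

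We apply it to $\varphi=f/N$ and $\psi=\Pz\Tr(A\rho)^i$, $i=0,1,2$, after adding a
multiple of $I$ to make $A\succ0$. For $\Omega$ we take the part of $\DD$ where all
$\Tr(\rho Y_\mu)$ are at least a small constant; the rest contributes exponentially
little. By lemma~\ref{lem:hedged} and \eqref{eq:gap}, the denominator
$\int_\DD\Pz e^{f-f(\brho)}$ lies between two positive multiples of $\det G$, which is
equivalent to a constant times a power of $N$. Its first non-zero term therefore has
no logarithm. So the quotients $I_A$ and $V_A$ have expansions in powers of
$N^{-1/q}$ whose coefficients are polynomials in $\log N$. Their first terms are given
by \eqref{eq:leading}.
\end{proof}

Two examples with the flat prior show that fractional exponents and logarithms do
occur. Take first $d=2$, the outcomes $I\pm\diag(0,1)$ with $c_\mu=1$, and
$\Tr(A\rho)=2\operatorname{Re}\rho_{12}$. The maximizer is unique, and $x=\rho_{22}$ has
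posterior density proportional to $x(1-x)(1-x^2)^N$. Hence
$V_A=\EE\,x(1-x)\sim\frac12\sqrt{\pi/N}$.

Take next $d=3$ and the outcomes $I\pm A$, $I\pm B$ with $c_\mu=1$, where
$\Tr(A\rho)+i\Tr(B\rho)=\rho_{12}$. By the Wishart representation of the flat measure,
the prior density of $\rho_{12}$ is proportional to $w(|\rho_{12}|^2)$, where
\[
 w(s)=\iint_{x,y>0}(xy-s)_+(1-x-y)_+^2\dd x\dd y .
\]
As $w''(s)=\int_0^1(1-x-s/x)_+^2\,\mathrm dx/x=\log(1/s)+O(1)$, we have
$w(s)=w(0)+w'(0)s+\frac12s^2\log(1/s)+O(s^2)$. Termwise integration gives, for some
constant $c$,
\[
 V_A=\tfrac12\EE|\rho_{12}|^2=\frac1{2N}+\frac c{N^2}+\frac{\log N}{w(0)N^3}+O(N^{-3}).
\]

Both phenomena disappear under a second-order condition. Let
\[
 S=\sum_\mu c_\mu\Big(I-\frac{Y_\mu}{\Tr(\brho Y_\mu)}\Big).
\]
Optimality of $\brho$ gives $\Tr(S\rho)\ge0=\Tr(S\brho)$ on $\DD$. So $S\succeq0$ and
$S\brho=0$, as in \cite[Lemma 2]{SR}. Let $P$ and $R$ be the projectors on the ranges
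of $\brho$ and $S$, and let $Q=I-P-R$. Strict complementarity means $Q=0$. Set
\[
 \mathcal T=\{Z\in\HH:(I-P)Z(I-P)=QZQ\},\qquad
 \mathcal C=\{Z\in\mathcal T:Z_Q\succeq0\},
\]
where $Z_Q$ is the block of $Z$ on the range of $Q$. With $\brho^+$ the
pseudo-inverse, define a symmetric operator $\bF$ on $\mathcal T$ by
\begin{equation}\label{eq:Fbar}
 \Tr\big(Z\,\bF(Z)\big)=\sum_\mu c_\mu\frac{\Tr(ZY_\mu)^2}{\Tr(\brho Y_\mu)^2}
 +2\Tr(SZ\brho^+Z).
\end{equation}
When $Q=0$, $\mathcal T$ and $\bF$ are the tangent space and the operator of \cite{SR}.

\begin{thm}\label{thm:explicit}
Assume that \eqref{eq:Fbar} is positive on $\mathcal C\setminus\{0\}$; this holds in
particular if the $Y_\mu$ span the Hermitian matrices. Then $I_A$ and $V_A$ have
complete expansions in powers of $N^{-1/2}$, which begin with
\[
 I_A=\Tr(A\brho)+\frac{\EE\Tr(AZ)}{\sqrt N}+O(1/N),\qquad
 V_A=\frac{\Var\Tr(AZ)}{N}+O(N^{-3/2}).
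\]
Here $Z\in\mathcal C$ has density proportional to
$(\det Z_Q)^{\rank S}\exp\big(-\frac12\Tr(Z\,\bF(Z))\big)$, an empty determinant being
$1$. If $Q=0$, only integer powers of $1/N$ occur and \eqref{eq:SR} holds.
\end{thm}

For $S=0$ and spanning data, this law is the truncated Gaussian law of
\cite[Theorem 3]{Brunel}, without its random shift.

\begin{proof}
By strict concavity of the logarithm, all maximizers $\rho$ have the same values
$\Tr(\rho Y_\mu)$. Hence $S\rho=0$, and $\rho-\brho\in\mathcal C$ is a zero of
\eqref{eq:Fbar}. So $\brho$ is the only maximizer, and up to exponentially small terms
we may integrate over any neighbourhood of it.

Let $Z\in\mathcal T$, and let $\zeta=\zeta_3+\zeta_4$ be Hermitian, with
$\zeta_3=Q\zeta R+R\zeta Q$ and $\zeta_4=R\zeta R$. Put
\[
 \Sigma=\zeta+(I-P)Z(\brho+PZP)^+Z(I-P),\qquad
 \rho=\frac{\brho+Z+\Sigma}{1+\Tr\Sigma}.
\]
The differential at $0$ is $(Z,\zeta)\mapsto Z+\zeta-\Tr(\zeta)\brho$, a bijection onto
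$\HH$. So this is an analytic chart near $\brho$. Taking the Schur complement of the
$P$ block, we see that $\DD$ corresponds to the cone
$\mathcal K=\{QZQ+\zeta\succeq0\}$.

Give weights $2,3,4$ to $Z,\zeta_3,\zeta_4$. The corresponding dilations preserve
$\mathcal K$. We have $\rho-\brho=Z$ up to terms of weight at least $3$, and
\[
 \frac{f(\brho)-f(\rho)}N=\Tr(S\rho)
 +\sum_\mu c_\mu\,\omega\Big(\frac{\Tr((\rho-\brho)Y_\mu)}{\Tr(\brho Y_\mu)}\Big).
\]
Since $\Tr(SZ)=0$, this phase equals
\[
 \Phi=\Tr(S\zeta_4)+\tfrac12\Tr\big(Z\,\bF(Z)\big)
\]
up to terms of weight at least $5$. On $\mathcal K$, $\Phi=0$ forces $\zeta_4=0$ and
$Z=0$, and then $\zeta_3=0$. With $s=|Z|^{1/2}+|\zeta_3|^{1/3}+|\zeta_4|^{1/4}$,
homogeneity gives $\Phi\ge s^4/C$ on $\mathcal K$. In particular the phase is at least
$\Phi/2$ on $\mathcal K$ near $0$.

Dilate by $\tau=N^{-1/4}$. In the new variables, the region $s>\tau^{-1/6}$ contributes
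less than any power of $\tau$. On its complement $\tau s^5$ is bounded. There, for any
smooth amplitude (Jacobian of the chart included), Taylor's formula writes the integrand
as
\[
 e^{-\Phi}\Big(\sum_{j<J}\tau^jg_j+O\big(\tau^J(1+s)^{5J}\big)\Big).
\]
Each $g_j$ is a polynomial whose monomials have weight congruent to $j$ modulo $4$.
Indeed, a term of weight $k$ carries $\tau^k$ in the amplitude and $\tau^{k-4}$ in the
exponent. We may therefore integrate term by term over $\mathcal K$.

The symmetry $\zeta_3\mapsto-\zeta_3$ preserves $\mathcal K$ and $\Phi$, and cancels the
terms with $j$ odd. If $Q=0$, then $\zeta_3$ is absent, and the symmetry $Z\mapsto-Z$
cancels the terms with $j\equiv2$ modulo $4$. Taking the amplitudes
$\Pz\Tr(A(\rho-\brho))^i$, $i=0,1,2$, gives the stated expansions, with $(Z,\zeta)$
distributed as $e^{-\Phi}$ on $\mathcal K$.

It remains to integrate out $\zeta$. For $Z_Q\succ0$, write the $(Q,R)$ block of
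$\zeta_3$ as $Z_Q^{1/2}B$, and write $\zeta_4=B^\dag B+\zeta'$. The constraint becomes
$\zeta'\succeq0$, and the Jacobian is $(\det Z_Q)^{\rank S}$. The remaining integral does
not depend on $Z$. If $Q=0$, then $Z$ is centred Gaussian with covariance $\bF^{-1}$ and
$\Tr(AZ)=\Tr(A_\parallel Z)$, which gives \eqref{eq:SR}.
\end{proof}

\begin{cor}\label{cor:iff}
The estimates $I_A=\Tr(A\brho)+O(1/N)$ and $V_A=O(1/N)$ hold for all $A$ if and only if
$\brho$ is the unique maximizer of $f$ and $Q=0$. In that case \eqref{eq:SR} holds,
whether or not the $Y_\mu$ span the Hermitian matrices.
\end{cor}

\begin{proof}
Assume uniqueness and $Q=0$. A zero $Z\in\mathcal T$ of \eqref{eq:Fbar} satisfies $Z=PZP$
and $\Tr(ZY_\mu)=0$ for all $\mu$. Then $\brho+tZ$ is a maximizer for small $t$, so $Z=0$
and theorem~\ref{thm:explicit} applies.

Without uniqueness, theorem~\ref{thm:fixed} gives an $A$ with $V_A\not\to0$. If $Q\ne0$,
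let $\rho'=(1-t)\brho+tQ/\Tr Q$ with $t=N^{-1/2}$. Since $\Tr(S\rho')=0$, we have
$f(\brho)-f(\rho')=O(1)$. Lemma~\ref{lem:convex} with $\Phi=f(\brho)-f$, used at $\brho$
and at $\rho'$, gives $V_Q\ge1/(CN)$. As $\Tr(Q\rho)\ge0$, fact (B) gives
$I_Q\ge1/(C\sqrt N)$, whereas $\Tr(Q\brho)=0$.
\end{proof}

Finally, we check that the bound in theorem~\ref{thm:main}(iii) tends to zero under the
hypotheses of \cite{SR}, when $A_\parallel\ne0$. By \eqref{eq:gap} and
\eqref{eq:hedged}, $\hrho\to\brho$ and $d\hrho^{-1}/N\to S$. So each eigenvalue
$\lambda_i$ of $\hrho$ is of order $1$ or $1/N$. Also $\|p\|_H$ is of order
$\sqrt N|p|$, so $Z_A=O(N^{-1/2})$. By (i) and \eqref{eq:SR}, $\sigma_A$ is of order
$N^{-1/2}$. The equation $\FF(Z_A)=A_0/\sigma_A$ then shows that the traceless part of
$\hrho^{-1}Z_A\hrho^{-1}$ is $O(\sqrt N)$. So is the whole matrix, since one of its
diagonal entries in an eigenbasis of $\hrho$ is bounded. In that basis,
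\[
 |M_{ij}|=\frac{|(Z_A)_{ij}|}{\lambda_i+\lambda_j}
 \le C\,\frac{\min(N^{-1/2},\sqrt N\lambda_i\lambda_j)}{\lambda_i+\lambda_j}=O(N^{-1/2}).
\]
Hence $K(p)=O(1/N)$ for $\|p\|_{\FF}\le1$, and $\kappa_A=O(N^{-1/2})$.

\section{Concluding remark}

The pair $(\Tr(A\hrho),\sigma_A)$ is defined for every record, and requires no decision
about the rank of the state. The numbers $\eps$ and $\kappa_A$ bound its distance to the
Bayesian mean and standard deviation. When only $d^2\eps$ is small, the expansions of
theorem~\ref{thm:main}(ii) remain valid, but their coefficients are integrals against
$\nu$ rather than closed forms. We do not claim that the power $d^{5/2}$ in
theorem~\ref{thm:main}(iii) is optimal. Priors that vanish or are unbounded on the
boundary, such as the Bures prior, are not treated here.

\end{document}
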